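\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,xspace}
\usepackage[round]{natbib}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}
\newcommand{\percentile}{\mbox{\sc Percentile}\xspace}
\newcommand{\median}{\mbox{\sc Median}\xspace}
\newcommand{\leftmost}{\mbox{\sc Leftmost}\xspace}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\med}{med}

\title{Anonymous, Pareto Optimal and Strategy Proof Mechanisms\\
for One Facility in Multi-dimensional Manhattan Space\\
are Almost Utilitarian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what anonymity, Pareto optimality and strategy proofness imply
about welfare when a deterministic mechanism locates one facility for
$n \geq 2$ agents with Manhattan distances. On the line, they permit a
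total distance $n-1$ times the optimum. We prove that in every
dimension $d \geq 2$ they force the mechanism to {\em minimize} the
total distance if $n$ is even, and to be within a tight factor of
$\frac{n+1}{n-1}$ if $n$ is odd. No continuity, invariance or
separability is assumed. Every such mechanism is a median with at most
two phantom voters per coordinate, whose positions are 1-Lipschitz
functions of the facility's other coordinates. In the plane with $n$
even, we prove a converse. Exactly $2^d$ of the mechanisms are
translation invariant if $n$ is even, and $2d+1$ if $n$ is odd.
Finally, with sufficiently many agents, the best ratio for the maximum
distance that the axioms allow is $2$ in the plane, $5/2$ in three
dimensions, and $3-d^{-\Theta(d)}$ in general. These results replace
an earlier claim that the axioms are incompatible in Manhattan space.
\end{abstract}

\section{Introduction}

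Mechanisms for facility location are usually judged in two ways. We
check whether they satisfy axioms such as anonymity, Pareto optimality
and strategy proofness \citep{moulin}, and we measure how well they
approximate the optimal total or maximum distance \citep{pt}. On the
line, the first test says little about the second. Building at the
leftmost of $n$ agents satisfies all three axioms, and can give $n-1$
times the optimal total distance.

\citet{walsh} applies both tests in Manhattan space. His Theorem~7
states that, in two or more dimensions, the three axioms are
incompatible for one facility and four or more agents. However, his
Theorem~8 observes that the coordinate-wise median minimizes the total
distance. That makes it Pareto optimal, and it is also anonymous and
strategy proof. The impossibility claim is therefore false. Yet the
examples offered in its support do eliminate other mechanisms, such as
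taking the minimum of every coordinate. The median escapes by being
utilitarian. Is that the only way to escape?

We show that it is for an even number of agents, and that it is to
within one agent for an odd number. Three axioms that never add up or
compare the distances of different agents thus select the utilitarian
objective as soon as there is a second dimension. The difficulty is
that mechanisms with these properties need not treat coordinates
separately. Agents are indifferent along diagonal segments, so a
mechanism can trade one coordinate for another. We identify the form
this trading must take, and determine what the axioms imply for the
maximum distance.

\section{Formal Background}

There are $n \geq 2$ agents in $\R^d$, where $d \geq 2$ throughout.
Agent $i$ is at $x_i=(x_{i1},\ldots,x_{id})$, and distances are
measured by $\|v\|=\sum_j |v_j|$. A {\em mechanism} is any function
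$f$ from profiles $x=(x_1,\ldots,x_n)$ to a facility location in
$\R^d$. In particular, it is deterministic. It is {\em anonymous} iff
its outcome does not depend on the order of the reports. It is {\em
Pareto optimal} iff no location is ever at least as close as $f(x)$ to
every agent and strictly closer to one. It is {\em strategy proof} iff
$\|x_i-f(x)\| \leq \|x_i-f(x')\|$ whenever $x'$ differs from $x$ only
in the report of agent $i$. We call these {\em the three axioms}. They
are unaffected by moving the origin, or by permuting or reversing
axes.

A \percentile mechanism \citep{sui} fixes ranks $r_1,\ldots,r_d$ and
returns the $r_j$th smallest report in coordinate $j$. We always use
the Manhattan axes. Such a mechanism is anonymous, and it is strategy
proof since a lie can only push each coordinate away from the liar.
\leftmost has every $r_j=1$, and \median has every
$r_j=\lceil n/2 \rceil$. The {\em approximation ratio} of a mechanism
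for the total (maximum) distance is the least $\rho$ such that its
total (maximum) distance is always at most $\rho$ times the optimum.

We write $[a,b]$ for the axis-parallel box with opposite corners $a$
and $b$. Thus $w \in [a,b]$ iff $\|a-w\|+\|w-b\|=\|a-b\|$. A {\em
direction} is one of the unit vectors $\pm e_j$. Agent $i$ is {\em
beyond} $z$ in direction $u$ iff $u \cdot (x_i-z)>0$. The total
distance is a sum over coordinates, so $z$ minimizes it iff at most
$n/2$ agents are beyond $z$ in each direction.

The following facts are standard. Part (b) is the partial group
strategy proofness of \citet{lu}.

\begin{mylemma}\label{basic}
Let $f$ be Pareto optimal and strategy proof, and let $f(x)=z$.
\begin{enumerate}
\item[(a)] If some agents change their reports to $z$, the outcome
stays at $z$.
\item[(b)] If some agents, all at $a$, change their reports, the
outcome gets no closer to $a$.
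\item[(c)] If some agents, all at $a$, move to $w \in [a,z]$, the new
outcome $p$ satisfies $\|w-p\|=\|w-z\|$ and $w \in [a,p]$.
\item[(d)] $z$ lies in the bounding box of the reports.
\end{enumerate}
\end{mylemma}
\myproof
For (a) and (b), change one report at a time. In (a), an agent truly
at $z$ can obtain $z$ with their old report, so must obtain it
sincerely. In (b), each step is a mis-report by an agent at $a$. For
(c), apply (b) to the move and to its reverse:
\[ \|a-z\| \leq \|a-p\| \leq \|a-w\|+\|w-p\| \leq \|a-w\|+\|w-z\|
=\|a-z\|. \]
All these inequalities are therefore equalities. For (d), projecting
an outside point onto the box brings it strictly closer to everyone.
\myqed

\section{Pareto Optimality and Strategy Proofness}

We start without anonymity. Our aim is to show that if a set of agents
fails to pull the facility in some direction, then it also fails in a
profile with only two locations. In Euclidean space, moving an agent
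straight towards the facility leaves the facility in place. In
Manhattan space, Lemma~\ref{basic}(c) still lets it slide along a face
of that agent's indifference surface. We use Pareto optimality to stop
the sliding.

\begin{mylemma}\label{diagonal}
Split the agents into non-empty sets $S$ and $T$, with all of $T$ at
$b$. Let $p$ be a Pareto optimal location with $p_h<x_{ih}$ for some
coordinate $h$ and all $i \in S$. Then $p_j=b_j$ for every $j \neq h$
such that $\min_{i \in S} x_{ij} \leq b_j \leq \max_{i \in S} x_{ij}$.
\end{mylemma}
\myproof
Otherwise we may suppose $p_j<b_j$. Increase both $p_h$ and $p_j$ by a
small $\delta>0$. Agents in $S$ gain $\delta$ in coordinate $h$, and
agents in $T$ gain $\delta$ in coordinate $j$. Each loses at most
$\delta$ in the other coordinate, so nobody is worse off. Some
$i \in S$ has $x_{ij} \geq b_j$ and gains $2\delta$. This contradicts
Pareto optimality.
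\myqed

\begin{mylemma}\label{collapse}
Let $f$ be Pareto optimal and strategy proof, let $f(x)=z$, and let
$S$ be a non-empty set of agents who are all beyond $z$ in direction
$u$. Then, for every $\lambda>0$, the outcome is also $z$ when $S$
reports $z+\lambda u$ and everyone else reports $z$.
\end{mylemma}
\myproof
Letters refer to the parts of Lemma~\ref{basic}. The set $T$ of
remaining agents is non-empty by (d), and by (a) we may move it to
$z$. Let $J$ be the set of coordinates in which all of $S$ is strictly
on the same side of $z$. Choose the origin and axes so that $z=0$,
$u=e_1$, and $x_{ij}>0$ for all $i \in S$ and $j \in J$. Note that
$1 \in J$. There are three steps.

First, we find a second outcome that $T$ can obtain. Pick $t>0$ with
$(d+1)t<x_{ij}$ for all $i \in S$ and $j \in J$. Let $w$ be the
outcome when $T$ reports $b=t\sum_{j \in J}e_j$. As $T$ can obtain
$0$, (b) gives $\|w-b\| \leq \|b\| \leq dt$. Together with (d), this
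shows that
\[ 0<t \leq w_j<x_{ij} \qquad (i \in S,\ j \in J). \]
Lemma~\ref{diagonal} with $h=1$ gives $w_j=0$ for $j \notin J$. Hence
$w \in [x_i,0]$ for all $i \in S$. By (a), the outcome is still $w$
when $T$ reports $w$.

Second, we move the agents of $S$ to $w$ one at a time. We claim that,
after each move, $T$ still obtains $w$ by reporting $w$, and $0$ by
reporting $0$. The former follows from (a). For the latter, suppose
agent $i$ has just moved, and let $p$ be the new outcome with $T$ at
$0$. By (c),
\[ \|w-p\|=\|w\|>0 \quad \mbox{and} \quad w \in [x_i,p]. \]
For $j \in J$ we have $w_j<x_{ij}$, so $p_j \leq w_j$. We also have
$p_j \geq 0$ by (d). Since $T$ can obtain $w$, (b) gives
$\|p\| \leq \|w\|$. If $p$ agreed with $w$ on all of $J$, this would
force $p=w$, which is false. So $p_h<w_h$ for some $h \in J$, and all
of $S$ is strictly above $p$ in coordinate $h$. For $j \notin J$,
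agent $i$ now reports $w_j=0$, so Lemma~\ref{diagonal} gives $p_j=0$.
Thus $p \in [0,w]$, and $\|w-p\|=\|w\|$ implies $p=0$. This proves the
claim.

Third, we move $S$ onto the axis. By (d), the outcome with $T$ at $0$
and $S$ at $\lambda e_1$ is $g(\lambda)e_1$ for some
$0 \leq g(\lambda) \leq \lambda$. If $\lambda \leq w_1$ then
$\lambda e_1 \in [w,0]$, so (c) gives $g(\lambda)=0$. Suppose $g$
takes positive values, and let $\beta$ be their infimum. Any such
value $y$ has $g(y)=y$ by (a), so $\beta \geq w_1>0$. Choose such a
$y$ below $3\beta/2$, and put $\lambda=3\beta/4$. Then
$g(\lambda)<\beta$, so $g(\lambda)=0$. But $|y-\lambda|<\lambda$, so
the agents at $\lambda e_1$ gain by reporting $ye_1$. This contradicts
(b).
\myqed

\section{Anonymity and Total Distance}

Now let $f$ satisfy all three axioms. Let $q_u(z)$ be the largest
number of agents beyond $z$ in direction $u$, over all profiles with
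outcome $z$. There is such a profile, as everyone may report $z$, and
$q_u(z) \leq n-1$ by Lemma~\ref{basic}(d). By Lemma~\ref{collapse} and
anonymity, the outcome is $z$ whenever at most $q_u(z)$ agents report
$z+\lambda u$, with $\lambda>0$, and the rest report $z$.

The value of $q_u$ at a single point constrains the mechanism
throughout the open cone
\[ C_u(z)=\{z' : 2\,u \cdot (z'-z)>\|z'-z\|\}. \]

\begin{mylemma}\label{cone}
Under the three axioms, if $z' \in C_u(z)$ then
$q_u(z)+q_{-u}(z') \leq n-1$.
\end{mylemma}
\myproof
If not, split the agents into non-empty sets $S$ and $T$ with
$|S| \leq q_u(z)$ and $|T| \leq q_{-u}(z')$. Put
$\lambda=u \cdot (z'-z)>0$, and let $p \in [z,z']$ be the outcome with
$S$ at $z'$ and $T$ at $z$.

With $S$ at $z+\lambda u$ and $T$ at $z$, the outcome is $z$. As $S$
could report $z'$ instead, Lemma~\ref{basic}(b) gives
$\|z+\lambda u-p\| \geq \lambda$. With $T$ at $z'-\lambda u$ and $S$
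at $z'$, the outcome is $z'$, so likewise
$\|z'-\lambda u-p\| \geq \lambda$. The points $z+\lambda u$ and
$z'-\lambda u$ are opposite corners of $[z,z']$, so their distances to
$p$ add up to $\|z'-z\|$. Hence $\|z'-z\| \geq 2\lambda$, contrary to
$z' \in C_u(z)$.
\myqed

Our main result follows by intersecting two such cones.

\begin{mytheorem}\label{main}
In Manhattan space with $d \geq 2$, a mechanism satisfying the three
axioms never leaves more than $\lceil n/2 \rceil$ agents beyond the
facility in any direction. If $n$ is even, it minimizes the total
distance. If $n$ is odd, its approximation ratio for the total
distance is at most $\frac{n+1}{n-1}$.
\end{mytheorem}
\myproof
Let $\ell=\lfloor n/2 \rfloor$, and suppose $q_u(z) \geq n-\ell+1$.
By Lemma~\ref{cone}, $q_{-u} \leq \ell-2$ throughout $C_u(z)$.

Take a short segment inside $C_u(z)$, parallel to an axis orthogonal
to $u$. Put $\ell$ agents at one end and the rest at the other. The
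outcome $z'$ is on the segment and differs from at least one end. So
$q_v(z') \geq \ell$ for some direction $v$ orthogonal to $u$. By
Lemma~\ref{cone}, $q_{-v} \leq n-\ell-1$ throughout $C_v(z')$.

The set $C_u(z) \cap C_v(z')$ is open, and contains $z'+\epsilon v$
for small $\epsilon>0$. It therefore contains a square
$\{a+su+tv : 0 \leq s,t \leq \delta\}$ with $\delta>0$. Put
\[ \ell-1 \mbox{ agents at } a+\delta v, \qquad
n-\ell \mbox{ agents at } a+\delta u, \qquad
\mbox{one agent at } a+\delta u+\delta v. \]
The outcome is a point $a+su+tv$ of the square. If $s>0$, at least
$\ell-1$ agents are beyond it in direction $-u$. If $t>0$, at least
$n-\ell$ agents are beyond it in direction $-v$. Both are impossible,
so the outcome is $a$. But the opposite corner is equally good for the
first two groups and strictly better for the last agent. This
contradicts Pareto optimality, and proves the first statement. The
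statement for even $n$ is immediate.

Let $n=2\ell+1$, and consider a coordinate in which the facility is at
distance $s>0$ from the median, say below it. The top $\ell+1$ reports
are at or above the median. By the first statement, the other $\ell$
are at or below the facility. So this coordinate costs exactly $s$
more than at the median, where it costs at least $\ell s$. Summing
over coordinates gives a ratio of at most
$1+1/\ell=\frac{n+1}{n-1}$.
\myqed

For even $n$, then, an anonymous and strategy proof mechanism is
Pareto optimal iff it minimizes the total distance. This differs from
the line, where all $n$ ranks satisfy the axioms. It also differs from
the Euclidean plane, where no mechanism satisfies them for even
$n \geq 4$ \citep{peters}. Theorem~\ref{invariant} will show that the
bound for odd $n$ is tight.

Each axiom is needed. A dictatorship lacks only anonymity. \leftmost
is anonymous and strategy proof. Building at the lexicographically
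first report is anonymous and Pareto optimal. With one agent (the
dictator, in the first case) at $0$ and the others at $e_1$, all three
return $n-1$ times the optimal total distance.

Nor can we weaken Pareto optimality so that it only excludes moves
which strictly help everyone. In the plane, with $n=2\ell+1$, take
medians in the diagonal coordinates $z_1+z_2$ and $z_1-z_2$. Manhattan
distance is the larger of the differences in these two coordinates, so
this anonymous mechanism is strategy proof. For any move of the
facility, a majority does not gain in the first diagonal coordinate
and a majority does not gain in the second. Some agent thus gains in
neither. Yet with $\ell$ agents at $(1,1)$, $\ell$ at $(1,-1)$ and one
at the origin, the outcome is the origin. Its total distance is
$4\ell$, against an optimum of $2\ell+1$.

\section{Mechanisms with All Three Properties}

We turn next to the freedom that Theorem~\ref{main} leaves.

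\subsection{Translation Invariance}

A mechanism is {\em translation invariant} iff shifting every report
by the same vector shifts the outcome by that vector. We can list
these mechanisms completely.

\begin{mytheorem}\label{invariant}
For $d \geq 2$, the translation invariant mechanisms satisfying the
three axioms are exactly the following \percentile mechanisms. If
$n=2\ell$, they are the $2^d$ with every $r_j \in \{\ell,\ell+1\}$. If
$n=2\ell+1 \geq 3$, they are \median and the $2d$ obtained from it by
changing one rank by one. The latter $2d$ have ratio exactly
$\frac{n+1}{n-1}$ for the total distance.
\end{mytheorem}
\myproof
Translation invariance makes each $q_u$ constant. Lemma~\ref{cone}
gives $q_{e_j}+q_{-e_j} \leq n-1$, and a profile with distinct $j$th
coordinates gives equality. Put $r_j=q_{-e_j}+1$. In coordinate $j$,
at most $r_j-1$ reports are ever below the facility and at most
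$n-r_j$ above it. So the mechanism returns the $r_j$th smallest.

If $n=2\ell$, Theorem~\ref{main} gives $r_j \in \{\ell,\ell+1\}$. All
such choices minimize the total distance, and so are Pareto optimal.

If $n=2\ell+1$, it gives $r_j \in \{\ell,\ell+1,\ell+2\}$. Were two
ranks different from $\ell+1$, we would have $q_{-u}=q_{-v}=\ell-1$
for orthogonal directions $u$ and $v$. With $\ell$ agents at $u$,
$\ell$ at $v$ and one at $u+v$, the outcome would then be $0$, which
$u+v$ dominates.

Conversely, suppose only $r_1$ differs from $\ell+1$, by one, and that
$z+y$ dominates the outcome $z$. In coordinate 1, at least $\ell$
agents lose $|y_1|$ and the rest gain at most that much. In any other
coordinate $j$, at least $\ell+1$ agents lose $|y_j|$. The total
distance thus changes by at least $\sum_{j>1}|y_j|-|y_1|$. It must
fall, so $|y_1|>\sum_{j>1}|y_j|$. But then an agent with $x_{i1}=z_1$
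is worse off, a contradiction. Finally, if $r_1=\ell$, the ratio is
attained with $\ell$ agents at $0$ and $\ell+1$ at $e_1$. The case
$r_1=\ell+2$ is symmetric.
\myqed

\subsection{Phantom Voters}

On the line, the three axioms characterize medians of the reports and
$n-1$ fixed phantom voters \citep{moulin}. In Manhattan space, at most
two phantoms per coordinate survive, but they are able to move. Write
$z_{-j}$ for $z$ without its $j$th coordinate. We call a function
$\phi$ on $\R^{d-1}$ a {\em phantom} iff it is constantly $+\infty$,
or constantly $-\infty$, or real valued with
$|\phi(y)-\phi(y')| \leq \|y-y'\|$.

\begin{mytheorem}\label{phantoms}
Let $d \geq 2$ and let $f$ satisfy the three axioms. There are
phantoms $\phi_j$ (and $\psi_j$, if $n$ is odd) such that every
outcome $z=f(x)$ satisfies, in every coordinate $j$,
\begin{align}
z_j &= \med\big(x_{1j},\ldots,x_{nj},\phi_j(z_{-j})\big)
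&& \mbox{if $n$ is even,} \label{even}\\
z_j &= \med\big(x_{1j},\ldots,x_{nj},\phi_j(z_{-j}),\psi_j(z_{-j})\big)
&& \mbox{if $n$ is odd.} \notag
\end{align}
\end{mytheorem}
\myproof
Fix $j$, let $u=e_j$, and write points as $(s,y)$ with $s$ the $j$th
coordinate. For $1 \leq k \leq n-1$, define
\[ \phi^k(y)=\inf\{s : q_u(s,y) \geq k\}, \]
with $\inf \emptyset=+\infty$. These values are non-decreasing in $k$.
We first show that
\begin{equation}\label{below}
s<\phi^k(y) \quad \mbox{implies} \quad q_{-u}(s,y) \geq n-k.
\end{equation}
Put $k$ agents at $(s,y)$ and $n-k$ at $(s-1,y)$. Any outcome on this
segment other than $(s,y)$ would have $q_u \geq k$, contrary to the
definition of $\phi^k(y)$. So the outcome is $(s,y)$, giving
(\ref{below}).

Suppose $\phi^k(y')>\phi^k(y)+\|y-y'\|$. We can then choose $s$ with
$q_u(s,y) \geq k$, and $s'<\phi^k(y')$, such that $s'-s>\|y-y'\|$. Now
$(s',y') \in C_u(s,y)$, and (\ref{below}) contradicts
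Lemma~\ref{cone}. Hence $\phi^k(y') \leq \phi^k(y)+\|y-y'\|$ for all
$y$ and $y'$, so $\phi^k$ is a phantom.

Let $z=f(x)$, and consider the $2n-1$ numbers $x_{ij}$ and
$\phi^k(z_{-j})$. If exactly $k \geq 1$ reports exceed $z_j$, then
$\phi^k(z_{-j}) \leq z_j$ by definition, so at least $k$ phantoms do
not exceed $z_j$. If exactly $k \geq 1$ reports are less than $z_j$,
then $\phi^{n-k}(z_{-j}) \geq z_j$ by Lemma~\ref{cone}, so at least
$k$ phantoms are not less than $z_j$. In all cases, at most $n-1$ of
the numbers lie strictly on either side of $z_j$, which is therefore
their median.

By Theorem~\ref{main} and (\ref{below}), $\phi^k=+\infty$ for
$k>\lceil n/2 \rceil$ and $\phi^k=-\infty$ for
$k<\lfloor n/2 \rfloor$. These two groups are equally large, so
deleting both preserves the median. One phantom remains if $n$ is
even, and two if $n$ is odd.
\myqed

For even $n$, the mechanism determines its phantoms, as we see by
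putting half the agents at each end of a long axis-parallel segment.
In the plane, there is no further restriction on them. They also
determine the mechanism, except along a common part of the two curves
$z_1=\phi_1(z_2)$ and $z_2=\phi_2(z_1)$. Let $D$ be the intersection
of these curves, which is empty if a phantom is infinite.

\begin{mytheorem}\label{plane}
Let $d=2$, let $n$ be even, and let $\phi_1,\phi_2$ be any phantoms.
For every profile, equations (\ref{even}) have a solution, and it is
unique unless all solutions lie in $D$. Returning the
lexicographically least solution satisfies the three axioms.
\end{mytheorem}
\myproof
Let $n=2\ell$, let $L_j \leq U_j$ be the two middle reports in
coordinate $j$, and abbreviate $\phi_j(z_{-j})$ to $\phi_j(z)$. The
equations say that $z \in [L,U]$, that $\phi_j(z) \leq z_j$ if
$z_j<U_j$, and that $\phi_j(z) \geq z_j$ if $z_j>L_j$. In particular,
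every point of $D \cap [L,U]$ is a solution. The solutions are the
fixed points of a continuous map of $[L,U]$ to itself. They form a
compact set, non-empty by Brouwer's theorem, so the mechanism is well
defined. It is anonymous, and is Pareto optimal since it minimizes the
total distance.

For points $z$ and $z'$, put $\Delta_j=|z_j-z'_j|$. Call coordinate
$j$ {\em stretched} iff
\[ \phi_j(z) \leq z_j<z'_j \leq \phi_j(z'), \]
or the same holds with $z$ and $z'$ exchanged. Then $\phi_j$ is real
valued, and
$0<\Delta_j \leq |\phi_j(z)-\phi_j(z')| \leq \Delta_{3-j}$. If both
coordinates are stretched, the weak inequalities are all equalities.
In that case $z,z' \in D$, and each phantom is affine between its two
arguments since it attains its Lipschitz bound. So the whole segment
from $z$ to $z'$ lies in $D$.

For two solutions of the same profile, any coordinate in which they
differ is stretched. If they differ in one, they differ in both, since
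$\Delta_j \leq \Delta_{3-j}$. Both solutions then lie in $D$. This
proves the uniqueness claim.

Now let agent $i$ mis-report, changing the outcome from $z$ to $z'$
and the box of middle reports to $[L',U']$. Reverse axes so that
$z \leq z'$. The tie-breaking order remains strictly monotone along
every line. Call coordinate $j$ {\em helpful} iff $z_j<z'_j$ and
$z_j<x_{ij}$. In any other coordinate, the agent loses exactly
$\Delta_j$.

Let $j$ be helpful. After the lie, at least $\ell$ reports exceed
$z_j$, as $z_j<z'_j \leq U'_j$. This stays true on restoring $x_{ij}$,
so $z_j<U_j$. Before the lie, at least $\ell$ reports are at most
$z_j$, and none belongs to agent $i$. Hence $L'_j \leq z_j<z'_j$. It
follows that $j$ is stretched. So if $j$ is the only helpful
coordinate, the agent gains at most $\Delta_j$ there and loses
$\Delta_{3-j} \geq \Delta_j$ in the other.

Suppose both coordinates are helpful. Then the segment from $z$ to
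$z'$ is in $D$. We have shown that $z \in [L',U']$, so $z$ is a
solution after the lie, and $z'$ precedes $z$ in the tie-breaking
order. We have also shown that $z_j<U_j$ for both $j$. Points of the
segment near $z$ are thus solutions before the lie, so $z$ precedes
them, and hence precedes $z'$. This contradiction completes the proof.
\myqed

For instance, let $z_2$ be the lower median of the second coordinates,
and let $z_1$ be the point of $[L_1,U_1]$ nearest to the number $z_2$.
This satisfies the three axioms, although the facility's first
coordinate depends on the agents' second coordinates.

Theorem~\ref{plane} does not extend as it stands to $d=3$. Take
$\phi_1=-\infty$ and $\phi_2=\phi_3=z_1$. With half the agents at
$(0,9,9)$ and half at $(9,0,0)$, the only solution is the origin. If
the first half reports $(1,9,9)$, the only solution is $(1,1,1)$,
which they prefer. This violates Lemma~\ref{basic}(b).

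\section{Maximum Distance}

A dictatorship 2-approximates the maximum distance in any metric
space. Theorem~8 of \citet{walsh} claims the same ratio for \median in
Manhattan space. We show that this is correct in the plane. In higher
dimensions, with enough agents, it fails for every mechanism
satisfying the three axioms.

Recall that the value of the zero-sum game with matrix $A$ is
$\max_p \min_w p^{\top}Aw=\min_w \max_p p^{\top}Aw$, where $p$ and $w$
are probability vectors. Let $\gamma_d$ be the smallest positive value
of a $d \times d$ game with entries $\pm 1$, and let
\[ \rho_d=1+\frac{2}{1+\gamma_d}. \]
Every game has the same value as one of its square submatrices
\citep{shapley}, and repeating rows or columns preserves the value. So
a positive value of a $\pm 1$ game is at least $\gamma_d$ whenever
there are at most $d$ rows or at most $d$ columns.

\begin{mytheorem}\label{max}
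Let $d \geq 2$. Every mechanism that minimizes the total Manhattan
distance has ratio at most $\rho_d$ for the maximum distance. If $n$
is sufficiently large in terms of $d$, every mechanism satisfying the
three axioms has ratio at least $\rho_d$. Moreover, $\rho_2=2$,
$\rho_3=5/2$ and $\rho_d=3-d^{-\Theta(d)}$.
\end{mytheorem}
\myproof
For the upper bound, let $R$ be the optimal maximum distance, attained
at the origin. Reverse axes so that the outcome satisfies $z \geq 0$.
Fix an agent $a$, and put $J=\{j : z_j>\max(0,x_{aj})\}$ and
$W=\sum_{j \in J}z_j$. Outside $J$ we have
$|x_{aj}-z_j| \leq |x_{aj}|$, so $\|x_a-z\| \leq R+W$. We may suppose
$W>0$. Form a game with rows $i \neq a$ and columns $j \in J$, where
$A_{ij}=1$ if $x_{ij} \geq z_j$ and $A_{ij}=-1$ otherwise. As $z$
minimizes the total distance, at least $n/2$ of the $n-1$ entries in
each column are $1$. The value is thus positive, and so is at least
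$\gamma_d$. Against the strategy $(z_j/W)_{j \in J}$, some row $i$
therefore has $\sum_{j \in J}A_{ij}z_j \geq \gamma_d W$. Hence
\[ R \geq \|x_i\| \geq \sum_{j \in J}\frac{1+A_{ij}}{2}\,z_j
\geq \frac{1+\gamma_d}{2}\,W, \]
which gives $R+W \leq \rho_d R$.

For the lower bound, take a $d \times d$ game $A$ of value $\gamma_d$
with optimal strategies $p$ and $w$, and put $R=(1+\gamma_d)/2$. For
each row $i$, let $y_i$ have coordinates $w_j(1+A_{ij})/2$. Then
$\|y_i\| \leq R$ by the optimality of $w$. Place
$\lfloor p_i(n-1) \rfloor$ agents at each $y_i$, and the rest, at
least one, at $-Re_1$. The optimal maximum distance is at most $R$. By
the optimality of $p$, at least $R(n-1)-d$ agents have $j$th
coordinate exactly $w_j$. As $R>1/2$, this exceeds
$\lceil n/2 \rceil$ for large $n$. Theorem~\ref{main} then forces the
outcome $w$, whose distance from $-Re_1$ is $1+R=\rho_d R$.

In a game of positive value, any two columns must both have a $1$ in
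some common row, as the column player could otherwise mix them
equally. With two columns, this gives $\gamma_2=1$. With three, either
some row has only $1$s, or all three rows with a single $-1$ occur.
The values are $1$ and $1/3$ respectively, so $\gamma_3=1/3$.

It remains to show $\gamma_d=d^{-\Theta(d)}$. The value of a
$d \times d$ game is a coordinate of a vertex of a linear program with
$d+1$ variables and coefficients $0,\pm 1$. Cramer's rule and
Hadamard's inequality give $\gamma_d \geq (d+1)^{-(d+1)/2}$. In the
other direction, we use a theorem of \citet{hastad}: for every large
power of two $k$, some threshold function
$F(s)=\mathrm{sign}(v \cdot s-\theta)$ on $\{-1,1\}^k$ needs a weight
of size $k^{\Omega(k)}$ in every integer representation. Take the
largest power of two $k<d$, and form the matrix with columns
$F(s)(s,-1)$. A representation $(v,\theta)$ without ties has positive
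inner product with every column. Negate rows so that this vector
becomes non-negative. The resulting game has at most $d$ rows and
positive value, which is thus at least $\gamma_d$. Multiply an optimal
row strategy by $d/\gamma_d$ and round to the nearest integers. Its
inner product with every column is still at least $d-d/2>0$. Undoing
the negations represents $F$ with integer weights of size at most
$d/\gamma_d+1$. Hence $\gamma_d \leq d^{-\Omega(d)}$.
\myqed

For large even $n$, the axioms therefore fix both measures of welfare.
{\em Every} mechanism satisfying them has ratio exactly $1$ for the
total distance and exactly $\rho_d$ for the maximum distance. The
small example below shows the failure of the ratio 2 directly. Put two
agents at each of $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$, and one at
$(-2,0,0)$. Everyone is within distance 2 of the origin, while \median
leaves the last agent at distance 5.

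\section{Other Characterizations}

The closest result we know is due to \citet{freeman}, who study the
division of a budget with Manhattan distances. They prove that the
only Pareto optimal member of their class of moving phantom mechanisms
minimizes the total distance. Their outcomes lie in a simplex, and the
form of the mechanism is assumed. Theorem~\ref{main} concerns $\R^d$,
and covers every anonymous and strategy proof mechanism. The idea in
Theorem~\ref{plane} that a liar's direct loss covers any gain from
displaced phantoms also appears in their work. The dominated corner at
the end of the argument for Theorem~\ref{main} adapts the three agent
examples of \citet{walsh}.

\citet{border} and \citet{barbera} decompose onto, strategy proof
mechanisms by coordinates, and \citet{nehring} determine when voting
issue by issue is efficient. These results use richer domains, in
which agents at the same location may weigh coordinates differently.
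\citet{walsh} applies the decomposition to Manhattan distances, but
the example after Theorem~\ref{plane} shows that it fails there even
under the three axioms. \citet{gershkov} identify the axes along which
medians are strategy proof for a given norm. Characterizations for a
single fixed norm are known when it is Euclidean
\citep{kim,peters,jia} or strictly convex \citep{stel}, which excludes
the indifferences handled in Lemma~\ref{collapse}.

Regarding the maximum distance, ratios approaching 3 are familiar from
approval voting \citep{caragiannis}. \citet{hastings} analyses \median
for general $p$-norm objectives and $\ell_q$ distances, and
\citet{barak} show that its Euclidean ratio tends to $1+\sqrt{2}$.
Theorem~\ref{max} gives the exact Manhattan ratio in each dimension,
with a lower bound for all mechanisms satisfying the axioms.

\section{Conclusions}

Anonymity, Pareto optimality and strategy proofness are compatible for
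one facility in multi-dimensional Manhattan space, but they leave a
deterministic mechanism little choice. With an even number of agents,
it must minimize the total distance. With an odd number, it can stray
by at most one rank from the median in each coordinate. The remaining
freedom lies in Lipschitz phantoms, and becomes a finite list under
translation invariance. From three dimensions onwards, with enough
agents, the axioms also rule out the ratio of 2 for the maximum
distance that a dictator achieves.

Two questions remain. We have not determined which phantoms can occur
together when $n$ is odd or $d \geq 3$. We have also not treated
several facilities. The impossibility that \citet{walsh} states for
several facilities in Manhattan space is derived from his claim for
one, and so needs a new proof or a counterexample.

\end{document}
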